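# Replication in Blocking Fork-Join Systems with Correlated Replicas: From K Tasks to One and Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poloczek and Ciucu proved that a simple policy, FJR, in which every idle server replicates an unfinished task, enlarges the stability region of a blocking fork-join queue with $K$ servers by a factor of order $\ln K$. Their proof needs independent exponential replicas, and they left the correlated case open. We treat jobs of $K$ i.i.d. tasks whose replicas are i.i.d. given a hidden task type, with otherwise arbitrary distributions of finite mean. The benchmark is the best policy which knows these distributions, though not the types, and which may abort, suspend and time-share replicas.

For every $K$, we determine the optimal stability threshold within a factor of $3.2$, in terms of the tradeoff between resource usage and tail latency of a single task. We then compare this optimum with FJR, run so that a least replicated task is chosen first. FJR uses no distributional knowledge, yet it is within a factor of $4.75$ of the optimum if the replicas have an increasing failure rate given the type. In general it is within a factor of $\mathcal O(\gamma)$, where $\gamma$ is the largest speed-up obtainable by periodically restarting a replicated task. No policy which ignores the distributions has a better worst-case order in $\gamma$. In the additive correlation model with unit exponential components and degree of correlation $\delta>0$, the mean job service time of FJR lies between $\delta\ln K$ and $\delta\ln K+9$.

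## I. Introduction

A parallel job is as slow as its slowest task. Delays which are rare on one server therefore become the rule in a job which spans thousands of servers [2]. The usual defense, known from the backup tasks of MapReduce [3], is to start further copies of late tasks and to keep the first result.

Poloczek and Ciucu [1] analyzed this defense in the blocking fork-join queue. Their policy, *Fork-Join with Replication* (FJR), lets each server which becomes idle replicate an unfinished task. With i.i.d. exponential replicas, it removes the factor $\ln K$ by which stragglers shrink the stability region. Real replicas are correlated, however, because a task which is slow on one server may simply be large [4]. The authors of [1] judged the correlated case too hard for a clean analysis, even with exponential components, and simulated it. Separately, they studied how deferring the replica of a single task trades resource usage against latency.

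Two questions remain. How large can the stability region be made when replicas are correlated and not exponential? And how much does a policy as simple as FJR give away? Both are difficult because a good policy must learn, from the failure of some replicas to finish, which tasks deserve more of them.

We answer both questions up to constant factors, for every $K$. The tasks of a job are i.i.d., and the replicas of a task are i.i.d. given its hidden type. The optimum is taken over all policies which know the distributions but not the types, including those which abort, suspend or time-share replicas.

- The two problems studied in [1] are equivalent up to a constant factor. The optimal mean service time of a job is within a factor of $3.2$ of the best sum of tail latency and resource usage for *one* task (Theorem 3).
- If the replicas have an increasing failure rate (IFR) given the type, then FJR, choosing a least replicated task first, attains the optimal stability threshold within a factor of $4.75$ (Theorem 4). The distribution of the types is arbitrary, so the service times themselves may be heavy-tailed.
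- Without the IFR assumption the factor is $\mathcal O(\gamma)$, where $\gamma$ measures the gain from periodic restarts (Theorem 6). The implied constant is absolute, though large. This order in $\gamma$ is the best possible for a policy which does not know the distributions (Theorem 7).

To our knowledge, no earlier result bounds the gap between a replication policy and the optimum, for generally correlated replicas, by a factor independent of $K$.

We give three applications. The first determines, up to an additive constant, the mean job service time in the correlated exponential model left open in [1]. The second shows that FJR cancels multiplicative server slowdowns of finite mean, to first order, when task sizes are exponential or heavier. The third shows that knowing the types can be worth a factor of order $\ln K/\ln\ln K$, so the usual comparison with a clairvoyant scheduler cannot yield our results.

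Section II presents the models together with earlier work, and Section III gives some examples. The main theorems are proved in Section IV and applied in Section V.

## II. Replication Models and Related Work

There are $K$ identical servers. Jobs arrive at rate $\lambda$ according to a stationary and ergodic process, and each consists of $K$ tasks. A task finishes with its first replica, and its other replicas are then purged at no cost. The system is *blocking*: a job starts only when its predecessor has finished.

Jobs are i.i.d., independent of the arrivals, and served by the same policy. The system is thus a single-server queue whose service time $T$ is the time needed to finish one job. It is stable if $\lambda\mathbb E[T]<1$ and unstable if $\lambda\mathbb E[T]>1$ [23]. We call $1/\mathbb E[T]$ the *stability threshold*.

### A. Correlation Models

Task $i$ has an unobserved *type* $\theta_i$. Given $\theta_i$, the service times $x_{i,1},x_{i,2},\dots$ of its replicas are positive and i.i.d. Different tasks are i.i.d., and we drop the index $i$ for a generic one. We assume $\mathbb E[x]<\infty$ and write

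$$\Lambda_\theta(s):=-\ln\mathbb P(x>s\mid\theta),\qquad m_k(\theta):=\mathbb E\Big[\min_{l\le k}x_l\,\Big|\,\theta\Big].$$

The joint distribution of $(\theta,x_1,x_2,\dots)$ is the *service law*. By de Finetti's theorem, every infinite exchangeable sequence of replicas has this form. The replicas are called *IFR* if every $\Lambda_\theta$ is convex, the value $\infty$ being allowed. Three special cases are common.

- **Independent:** There is only one type.
- **Additive** [1], [5]: $x_{i,l}=\delta y_i+(1-\delta)y_{i,l}$, where all the $y$'s are i.i.d.
- **Multiplicative** [4]: $x_{i,l}=z_iy_{i,l}$, where $z_i$ is the size of the task and the $y_{i,l}\ge1$ are independent slowdowns.

Stability with correlated replicas has mostly been studied for jobs of one task [4], [13], [14]. Zubeldia [12] considers partial fork-join systems with random slowdowns, and obtains asymptotically optimal policies in a many-server regime. Recent stability results for redundant fork-join and barrier systems appear in [15], [16].

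### B. Replication Policies

**Deferred replication.** A *schedule* $G$ for one task is a sequence of nondecreasing, $1$-Lipschitz functions $a_1,a_2,\dots$ with $a_l(0)=0$, of which only finitely many are positive at any time. Here $a_l(t)$ is the service which replica $l$ attains by time $t$, unless the task finishes earlier. Put $S(t):=\sum_la_l(t)$. The task finishes at the first time $\tau$ at which $a_l(\tau)\ge x_l$ for some $l$, so that

$$v(t):=\mathbb P(\tau>t)=\mathbb E\Big[e^{-\sum_l\Lambda_\theta(a_l(t))}\Big].$$

For independent copies $\tau_1,\dots,\tau_K$ of $\tau$, let $\tau_{\max}:=\max_i\tau_i$ and $\bar S:=\frac1K\sum_iS(\tau_i)$. The *tail latency* and the *resource usage* of $G$ are

$$D(G):=\mathbb E[\tau_{\max}]=\int_0^\infty\big(1-(1-v(t))^K\big)\,dt,\qquad u(G):=\mathbb E[\bar S]=\int_0^\infty v\,dS .$$

Their best tradeoff at the price $c>0$ is

$$\Psi_c:=\inf_G\,\{D(G)+c\,u(G)\}. \tag{1}$$

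Running a single replica shows that $\Psi_c$ is finite. The replication offset of [1] is a schedule with two replicas. For independent replicas, Wang, Joshi and Wornell [6] and Aktaş and Soljanin [7] compute the latency and cost of schemes with one round of deferred replication or relaunch.

**General policies.** At time $0$ and at every task completion, a *policy* chooses how to continue the schedules of the unfinished tasks until the next completion. The total rate of service may not exceed $K$. The choice is a measurable function of the completion times so far and of an independent random seed. (Other observations about a finished task say nothing about the remaining ones, and can be simulated from the seed.) For a given service law, let

$$T^*:=\inf_{\text{policies}}\mathbb E[T].$$

Thus $1/T^*$ is the optimal stability threshold when the service law is known.

**FJR.** Each task starts on its own server. A server which becomes free starts a replica of an unfinished task, and replicas run until their task finishes. The choice of the task is immaterial in the exponential model of [1]. Throughout this paper, the server chooses *a task with the fewest replicas*. The numbers of replicas then differ by at most one, so

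$$\text{while $r$ tasks are unfinished, each has }\lfloor K/r\rfloor\text{ or }\lceil K/r\rceil\text{ running replicas.} \tag{2}$$

We write $T_{\rm FJR}$ for the resulting service time.

The closest optimality results concern independent replicas. Spreading replicas evenly is optimal for geometric service times [10], and among static assignments for exponential ones [11]. Koole and Righter [9] and Sun, Koksal and Shroff [8] treat new-better-than-used (NBU) and new-worse-than-used distributions. The near-optimality in [8] bounds the time by which all tasks of a job have *started*. In our setting they all start at once, and the whole difficulty lies in the remaining time.

In the scheduling literature, Crutchfield et al. [18] give approximation algorithms for replicated unit-time attempts with known failure probabilities. Robert and Schabanel [19] show that, for jobs with unknown speed-up curves, equal sharing of the servers loses a factor of order $\ln K/\ln\ln K$ against a clairvoyant scheduler.

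## III. Elementary Analytical Insights

### A. The Exponential Model

Suppose that the replicas are exponential given the type. By memorylessness, the server time consumed by a task is exponential with mean $m_1(\theta)$, however the task is served. Hence $\mathbb E[T]\ge\mathbb E[x]$, with equality for any policy which keeps all servers busy. So FJR is optimal, and with a single type we recover the stability condition of [1].

FJR is also optimal if the replicas are deterministic given the type, since it then finishes with the longest task.

### B. Beyond the Exponential Model

In general FJR can be arbitrarily bad, even with independent replicas. Draw a unit exponential variable for each replica. Let it be the service time if it is at most $1/8$, in which case the replica is *fast*, and let the service time be $M\ge1$ otherwise.

Restarting every replica at age $1/8$ restores the exponential model, so $T^*\le1$. Under FJR, no task has more than two replicas while more than $K/2$ tasks are unfinished. A task has a fast replica among its first two with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ fewer than $K/2$ tasks have one, and the job then lasts at least until time $M$. Thus $\mathbb E[T_{\rm FJR}]\ge M/2$.

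FJR fails here because restarts help greatly. We will see that this is the only way in which it can lose more than a constant factor. If $k$ replicas are replaced by fresh ones every $s$ time units, the rounds needed have mean total length $s/\mathbb P(\min_{l\le k}x_l\le s\mid\theta)$. This suggests the following measure.

**Definition 1.** The *restart gain* of a service law is

$$\gamma:=\sup_{\theta,\;k\ge1,\;s>0}\ \frac{m_k(\theta)\,\big(1-e^{-k\Lambda_\theta(s)}\big)}{s}.$$

Taking $k=1$ and $s=2m_1(\theta)$ shows that $\gamma\ge1/4$. We next bound $\gamma$ from above in three situations, omitting $\theta$ from the notation.

*1) NBU replicas.* The NBU property, which IFR implies, passes to minima. It gives $m_k\le s+e^{-k\Lambda(s)}m_k$, so $\gamma\le1$.

*2) Multiplicative model.* Here $m_k\le z\,\mathbb E[y]$, and $\Lambda(s)=0$ for $s<z$. Hence $\gamma\le\mathbb E[y]$, whatever the distribution of the sizes and the tail of the slowdowns.

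*3) A bounded overload-to-underload effect.* The load of a task replicated $k$ times is proportional to $\rho_k:=km_k$, and it was observed in [1] that $\rho_k$ need not be monotone. Suppose that, for every type, $\rho_k\le\kappa\rho_{k'}$ whenever $k\le k'$. Then $\gamma=\mathcal O(\kappa\ln(e\kappa))$.

To see this, let $n$ be the least positive integer with $\kappa ne^{1-n}\le1/2$. Given $k$ and $s$ with $\Lambda(s)>0$, put $j:=\max\{k,\lceil1/\Lambda(s)\rceil\}$. Then $m_{nj}\le s+e^{1-n}m_j$, so $\rho_{nj}\le njs+\rho_{nj}/2$. It follows that $km_k\le2\kappa njs$. Since $1-e^{-k\Lambda(s)}\le2k/j$, we get $\gamma\le4\kappa n$.

## IV. Theory

We use two representations of the completion times. Both are versions of the hazard construction [21], which is also used in [18]. For a vector $a=(a_l)$ of attained services, let $V(a):=\mathbb P(x_l>a_l\text{ for all }l)$. Let $a_i(t)=(a_{i,l}(t))_l$ be the vector of task $i$ at time $t$.

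**Lemma 2.** *Under any policy, the joint distribution of the completion times is unchanged if task $i$ is declared finished as soon as*

*(a) $\sum_l\Lambda_{\theta_i}(a_{i,l}(t))\ge\xi_i$, where the $\xi_i$ are i.i.d. unit exponentials independent of the types; or as soon as*

*(b) $V(a_i(t))\le U_i$, where the $U_i$ are i.i.d. uniform on $[0,1]$.*

*Proof.* In the original model and in both variants, each task has its own independent randomness. That task $i$ is unfinished with attained services $a$ is an event $A_i(a)$ about this randomness. The event shrinks as $a$ grows, and its probability is $V(a)$.

Let $s$ be $0$ or a completion epoch, and condition on the seed and the history up to $s$. All that is known about an unfinished task $i$ is $A_i(a_i(s))$. The unfinished tasks are therefore conditionally independent. Under the continuation chosen at $s$, task $i$ would survive until time $t$ with probability $V(a_i(t))/V(a_i(s))$. This determines the distribution of the next completion epoch, and of the set of tasks finishing then, in the same way in all three models. The claim follows by induction over the at most $K$ epochs. ∎

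### A. General Replicas, General Policies

The first theorem reduces the control of $K$ interacting tasks to the choice of a schedule for one.

**Theorem 3.** *For every service law, every $K$ and every $c>0$,*

$$\frac{1-e^{-1}}{1+c}\,\Psi_c\ \le\ T^*\ \le\ \Psi_1 .$$

*In particular, the optimal stability threshold lies between $1/\Psi_1$ and $3.2/\Psi_1$.*

*Proof.* For the upper bound, fix a schedule $G$ and let all unfinished tasks follow it according to a common clock $\sigma$. While $r$ tasks are unfinished, slow down the clock so that real time advances by $dt=d\sigma+\frac rK\,dS(\sigma)$. The total rate of service is at most $K$, and the job finishes at time $\tau_{\max}+\bar S$. Hence $T^*\le D(G)+u(G)$.

For the lower bound, fix a policy and use representation (b). Let $G_i$ be the schedule which task $i$ receives when $U_i$ is replaced by $0$, and let $v_i$ be its survival function. Both depend only on the seed and on $(U_j)_{j\ne i}$. The actual run agrees with the modified one until task $i$ finishes. Therefore task $i$ is unfinished at time $t$ if and only if $U_i<v_i(t)$.

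Define

$$Y_i:=\min\Big\{1,\ K\min_{j\ne i}U_j\Big\},$$

with $Y_1:=1$ if $K=1$. The pair $(G_i,Y_i)$ is independent of $U_i$, and

$$\mathbb E[Y_i]=\int_0^1(1-y/K)^{K-1}dy=1-(1-1/K)^K\ge1-e^{-1}.$$

The events $\{U_i<\min\{v_i(t),Y_i/K\}\}$ are disjoint, since the $i$-th makes $U_i$ the strict minimum of $U_1,\dots,U_K$. Each of them implies $T>t$. For $y,v\in[0,1]$ we have $\min\{Kv,y\}\ge y\min\{Kv,1\}\ge y(1-(1-v)^K)$. Consequently,

$$\mathbb P(T>t)\ \ge\ \frac1K\sum_{i=1}^K\mathbb E\Big[Y_i\big(1-(1-v_i(t))^K\big)\Big]. \tag{3}$$

Integrating over $t$ gives $\mathbb E[T]\ge\frac1K\sum_i\mathbb E[Y_iD(G_i)]$.

Given $G_i$, the mean server time consumed by task $i$ is $u(G_i)$. All tasks together consume at most $KT$. Since $Y_i\le1$,

$$\mathbb E[T]\ \ge\ \frac1K\sum_{i=1}^K\mathbb E[Y_i\,u(G_i)]. \tag{4}$$

Every realization of $G_i$ satisfies $D(G_i)+c\,u(G_i)\ge\Psi_c$. Combining the two bounds yields $(1+c)\mathbb E[T]\ge(1-e^{-1})\Psi_c$. ∎

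The upper bound is Brent's work-and-depth argument [20], and it relies on time-sharing. The lower bound is similar in spirit to the reduction from many buyers to one in auction theory [24]. The weights $Y_i$ are needed because a policy can make the failures of different tasks coincide.

### B. IFR Replicas, FJR

We now show that FJR competes with all schedules at once, although it knows none of them and never interrupts a replica of an unfinished task.

**Theorem 4.** *Suppose that the replicas are IFR. For every $K$ and every schedule $G$ there is a coupling under which*

$$T_{\rm FJR}\ \le\ \tau_{\max}+2\bar S. \tag{5}$$

*Consequently,*

$$\mathbb E[T_{\rm FJR}]\ \le\ \Psi_2\ \le\ \frac{3e}{e-1}\,T^*\ \le\ 4.75\,T^*.$$

*Proof.* Use representation (a), with the same $(\theta_i,\xi_i)$ for FJR and for $G$. We may assume $\tau_{\max}<\infty$. Label the tasks so that $0=:\tau_0\le\tau_1\le\dots\le\tau_K$, and define

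$$n_i:=\Big\lfloor\frac K{K-i+1}\Big\rfloor,\qquad b_i:=\max\Big\{\tau_i-\tau_{i-1},\ \frac{S(\tau_i)-S(\tau_{i-1})}{n_i}\Big\},\qquad s_j:=\sum_{i=1}^jb_i .$$

We claim that FJR finishes each task $j$ by time $s_j$. Suppose that $j$ is the first task for which this fails.

For $i\le j$, at most $K-i+1$ tasks are unfinished during $[s_{i-1},s_i]$. By (2), task $j$ then has at least $n_i$ running replicas. So for every $n\ge1$, its $n$ oldest replicas together attain in this interval a service of at least

$$\min\{n,n_i\}\,b_i\ \ge\ \min\big\{n(\tau_i-\tau_{i-1}),\ S(\tau_i)-S(\tau_{i-1})\big\}.$$

The right side bounds the service which any $n$ replicas attain under $G$ during $[\tau_{i-1},\tau_i]$.

Now sum over $i\le j$. For every $n$, the $n$ largest ages of the replicas of task $j$ at time $s_j$ add up to at least the sum of the $n$ largest values $a_l(\tau_j)$. This is weak majorization, which implies the same inequality between the sums of any nondecreasing convex function of the entries [22]. Applied to $\Lambda_{\theta_j}$, it shows that the hazard accumulated under FJR is at least $\sum_l\Lambda_{\theta_j}(a_l(\tau_j))\ge\xi_j$. So task $j$ has finished, a contradiction.

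Finally, $1/n_i\le2(K-i+1)/K$. Therefore

$$s_K\le\tau_K+\frac2K\sum_{i=1}^K(K-i+1)\big(S(\tau_i)-S(\tau_{i-1})\big)=\tau_{\max}+2\bar S .$$

Take expectations, minimize over $G$, and apply Theorem 3 with $c=2$. ∎

The comparison extends from stability to response times.

**Corollary 5.** *Suppose that the replicas are IFR and the arrivals are Poisson. If some policy has mean response time $r<\infty$ at arrival rate $\lambda$, then FJR has mean response time at most $8r$ at arrival rate $\lambda/8$.*

*Proof.* Let $T$ be the service time of the policy, and write $D_2(G):=\|\tau_{\max}\|_2$. Integrate (3) against $2t\,dt$. By Jensen's inequality and $Y_i^2\le Y_i$,

$$\|T\|_2\ge\frac1K\sum_i\mathbb E[Y_iD_2(G_i)].$$

Fix a realization $G$ of $G_i$ with $D_2(G)<\infty$. It satisfies $S(t)\le Kt$, so $\|\bar S\|_2$ is finite. Separating the diagonal terms,

$$\mathbb E[\bar S^2]\le u(G)^2+\mathbb E\Big[\sum_j\frac{S(\tau_j)^2}{K^2}\Big]\le u(G)^2+\mathbb E[\tau_{\max}\bar S]\le u(G)^2+D_2(G)\|\bar S\|_2 .$$

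Hence $\|\bar S\|_2\le u(G)+D_2(G)$, and (5) gives $\|T_{\rm FJR}\|_2\le3D_2(G_i)+2u(G_i)$. Multiply by $Y_i$, take expectations, average over $i$ and use (4). The result is

$$(1-e^{-1})\|T_{\rm FJR}\|_2\le5\|T\|_2 .$$

So the first two moments of $T_{\rm FJR}/8$ are at most those of $T$. The claim follows from the Pollaczek–Khinchine formula $r=\mathbb E[T]+\lambda\mathbb E[T^2]/(2(1-\lambda\mathbb E[T]))$. ∎

### C. General Replicas, FJR

Without convexity, one old replica can no longer stand in for several younger ones. We therefore match the long replicas of a schedule one by one, and use the restart gain only for the short ones.

**Theorem 6.** *There is an absolute constant $C$ such that, for every $K$, every service law with $\gamma<\infty$ and every schedule $G$,*

$$\mathbb E[T_{\rm FJR}]\ \le\ D(G)+C\gamma\,u(G).$$

*Consequently, $\mathbb E[T_{\rm FJR}]\le\frac e{e-1}(1+C\gamma)\,T^*$.*

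Note that, as in Theorem 4, the tail latency has coefficient one. This will give sharp asymptotics in Section V.

*Proof.* We may assume that $D(G)$ and $u(G)$ are finite. Put $\Gamma:=2e^4\gamma\ge1$.

*Step 1: Two consequences of Definition 1.* For every type and all $0<s\le d$,

$$\Lambda(\Gamma d)\ \ge\ \min\Big\{4,\ \frac ds\Lambda(s)\Big\}. \tag{6}$$

Indeed, suppose that $w:=\frac ds\Lambda(s)$ is positive, and let $k:=\max\{1,\lceil1/w\rceil\}$. Then $1-e^{-k\Lambda(s)}\ge1-e^{-s/d}\ge s/(2d)$, so $m_k\le2\gamma d$. Markov's inequality gives $e^{-k\Lambda(\Gamma d)}\le m_k/(\Gamma d)\le e^{-4}$. Thus $\Lambda(\Gamma d)\ge4/k$, which equals $4$ if $w\ge1$ and is at least $2w$ otherwise.

Secondly,

$$\mathbb E[x]\le2\gamma\,u(G). \tag{7}$$

Indeed, $\mathbb P(x\le s\mid\theta)\le\gamma s/m_1(\theta)$. A union bound over the replicas gives $\mathbb P(S(\tau)\le w\mid\theta)\le\gamma w/m_1(\theta)$ for all $w\ge0$. Hence $\mathbb E[S(\tau)\mid\theta]\ge m_1(\theta)/(2\gamma)$.

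Now couple FJR and $G$ through representation (a), and put

$$\zeta:=\frac1K\sum_i(\xi_i-2)^+ .$$

*Step 2: The event $\zeta\le1/4$.* Let $R(t):=\#\{i:\tau_i>t\}$ and $J:=\lfloor\log_2K\rfloor$. With $t_{-1}:=0$ and $s_0:=0$, define for $0\le k\le J$

$$t_k:=\min\{t:R(t)\le K/2^{k+2}\},\qquad n_k:=\lceil2^{k-1}\rceil,\qquad s_{k+1}:=s_k+t_k-t_{k-1}+\Gamma\frac{S(t_k)}{n_k}.$$

We claim that, for $0\le k\le J+1$, FJR has at most $K/2^k$ unfinished tasks at time $s_k$. This is trivial for $k=0$. Assume it for $0,\dots,k$, and consider a task $i$ with $\tau_i\le t_k$ which FJR has not finished at time $s_{k+1}$. Write $\Lambda=\Lambda_{\theta_i}$, and let $\ell_1\ge\ell_2\ge\dots$ be the values $a_l(t_k)$ in decreasing order. Then $\sum_l\Lambda(\ell_l)\ge\xi_i$.

Take $l\le2^k$ and $j:=\lceil\log_2l\rceil$, so that $n_j\le l\le2^j$. Under $G$, at least $l$ replicas had attained a service of $\ell_l-(t_k-t_j)$ or more by time $t_j$. Therefore

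$$\ell_l\ \le\ t_k-t_j+\frac{S(t_j)}{n_j}\ \le\ s_{k+1}-s_j .$$

By (2), task $i$ had at least $2^j$ replicas under FJR at time $s_j$. So at time $s_{k+1}$ its $l$-th oldest replica has age at least $\ell_l$. We use this matching for $l\le2^k-n_k$.

Put $d:=S(t_k)/n_k$. The unmatched values $\ell_l$ have $l\ge n_k$, so each is at most $d$, and their sum is at most $n_kd$. FJR has $n_k$ unmatched replicas of age at least $s_{k+1}-s_k\ge\Gamma d$.

If $\Lambda(\Gamma d)<4$, then (6) gives $\Lambda(\ell_l)\le\frac{\ell_l}d\Lambda(\Gamma d)$ for every unmatched $l$. These terms sum to at most $n_k\Lambda(\Gamma d)$. The hazard accumulated under FJR would then be at least $\sum_l\Lambda(\ell_l)\ge\xi_i$, which is impossible for an unfinished task.

Hence $\Lambda(\Gamma d)\ge4$, and so $\xi_i>4n_k$. This implies $(\xi_i-2)^+>2n_k\ge2^k$, which holds for at most $K\zeta/2^k\le K/2^{k+2}$ tasks. At most $K/2^{k+2}$ further tasks have $\tau_i>t_k$. The claim follows for $k+1$.

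In particular, the job has finished by time $s_{J+1}$. We have $t_J=\tau_{\max}$, and $t_k>t$ holds only if $2^{1-k}<8R(t)/K$. Summing a geometric series,

$$\sum_{k=0}^J\frac{S(t_k)}{n_k}\le\int\sum_{k:\,t_k>t}2^{1-k}\,dS(t)\le\frac{16}K\int R\,dS=16\bar S .$$

Thus $T_{\rm FJR}\le\tau_{\max}+16\Gamma\bar S$ whenever $\zeta\le1/4$.

*Step 3: The event $\zeta>1/4$.* Let $\bar\xi:=\frac1K\sum_i\xi_i$ and $m^*:=\sum_im_1(\theta_i)$. Markov's inequality gives $\Lambda_{\theta_i}(m^*e^{2\bar\xi})\ge2\bar\xi$ for all $i$.

Suppose that at some time at most $K/2^k$ tasks are unfinished. A task which is still unfinished $m^*e^{2\bar\xi}$ time units later has $\xi_i>2^{k+1}\bar\xi$, and there are at most $K/2^{k+1}$ such tasks. So on every sample path

$$T_{\rm FJR}\le(J+1)\,m^*e^{2\bar\xi}.$$

Let $K\ge8$. If $\zeta>1/4$, then $2\bar\xi\le4+2\zeta\le\frac92+\frac{K\zeta}4-\frac K{16}$. Moreover,

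$$\mathbb E[e^{K\zeta/4}]=(1+e^{-2}/3)^K\le e^{K/16-K/60}.$$

Since $m^*$ is independent of the $\xi_i$,

$$\mathbb E[T_{\rm FJR};\,\zeta>1/4]\ \le\ (J+1)K\,e^{9/2-K/60}\,\mathbb E[x]\ \le\ C_1\mathbb E[x]$$

for an absolute constant $C_1\ge7$. For $K<8$ the final bound also holds, because $T_{\rm FJR}$ is at most the largest service time of the $K$ originals.

Steps 2 and 3, together with (7), prove the first assertion with $C=32e^4+2C_1$. The second follows from Theorem 3 with $c=C\gamma$. ∎

### D. General Replicas, Oblivious Policies

One might hope to remove the factor $\gamma$ by adding restarts to FJR. This is impossible unless something is known about the service law.

**Theorem 7.** *For every $K$, every integer $M\ge1$ and every policy, there is a service law with $\gamma\le M+1$ under which $\mathbb E[T]\ge\frac M{60}\,T^*$.*

*Proof.* We construct $M$ service laws, indexed by $j=1,\dots,M$. In each, a task is *hard* with probability $1/K$. Otherwise all its replicas take exactly $1/K$ time units. Under law $j$, the replicas of a hard task have

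$$\Lambda_j(s):=\frac sM+\varepsilon_j\mathbf 1\{s\ge\varepsilon_j\},\qquad\varepsilon_j:=\frac{2^{-j}}K .$$

For hard tasks, $m_k\le M/k$ and $1-e^{-k\Lambda_j(s)}\le ks(1+1/M)$. The other tasks are deterministic. Hence $\gamma\le M+1$.

If $j$ is known, first run all tasks for $1/K$ time units. Then serve the remaining hard tasks one at a time, with $K$ fresh replicas in each round of length $\varepsilon_j$. A round succeeds with probability at least $1-e^{-K\varepsilon_j}\ge K\varepsilon_j/2$, and there is one hard task on average. So $T^*\le3/K$.

Now condition on the seed of the given policy and on the set of hard tasks. Until a hard task finishes, the run is deterministic and does not depend on $j$. Let $\ell_1,\ell_2,\dots$ be the services which the replicas of hard tasks attain by time $t:=M/(6K)$ if none of them finishes. Their sum is at most $Kt$.

Under law $j$, some hard task finishes by time $t$ with probability at most $\sum_l\Lambda_j(\ell_l)$. Since $\sum_j\varepsilon_j\mathbf 1\{\ell\ge\varepsilon_j\}\le2\ell$, the average of this bound over $j$ is at most $3Kt/M=1/2$. A hard task exists with probability at least $1-e^{-1}$. So for some $j$,

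$$\mathbb E[T]\ \ge\ \frac{1-e^{-1}}2\cdot\frac M{6K}\ \ge\ \frac M{60}\cdot\frac3K .$$

∎

The idea of hiding the right restart time among many scales is due to Luby, Sinclair and Zuckerman [17]. Theorems 6 and 7 show that, for every $K$, the best guarantee available without knowledge of the service law is $\Theta(\gamma)$, and that FJR attains it.

## V. Applications

To bound the performance of FJR, it now suffices to exhibit one good schedule for one task. To bound all policies from below, it suffices to show that no good schedule exists.

### A. The Additive Correlation Model

We first treat the case left open in [1].

**Theorem 8.** *Let $x_{i,l}=\delta y_i+(1-\delta)y_{i,l}$, with i.i.d. unit exponential $y$'s and $0<\delta\le1$. Then, for every $K$,*

$$\delta\ln K\ \le\ T^*\ \le\ \mathbb E[T_{\rm FJR}]\ \le\ \delta\ln K+9 .$$

*Proof.* No policy finishes before time $\delta\max_iy_i$, whose mean is at least $\delta\ln K$.

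Given $y_i$, the replicas are IFR, so Theorem 4 applies. Let $G$ start replica $l$ at time $2\delta\ln l$ and never stop it. At time $t$ there are $\lfloor e^{t/(2\delta)}\rfloor$ running replicas, so

$$\delta\big(e^{t/(2\delta)}-1\big)\le S(t)\le2\delta\big(e^{t/(2\delta)}-1\big).$$

The task finishes at $\tau=\delta y+Z$, where $Z:=\min_l\{2\delta\ln l+(1-\delta)y_l\}$ is independent of the common component $y$. By memorylessness, $S(Z)=(1-\delta)\xi$ for a unit exponential $\xi$. Hence

$$\delta e^{Z/(2\delta)}\le\delta+(1-\delta)\xi,$$

and the right side has mean $1$ and second moment at most $2$. Since $\mathbb E[e^{y/2}]=2$, we obtain

$$u(G)\le4-2\delta,\qquad v(t)\le\mathbb E\big[e^{(Z-t)/\delta}\big]\le2\delta^{-2}e^{-t/\delta}.$$

Therefore $D(G)\le\int\min\{1,Kv(t)\}\,dt\le\delta\ln(2K/\delta^2)+\delta$. As $2\delta\ln(1/\delta)<1$, we conclude that $D(G)+2u(G)\le\delta\ln K+9$. ∎

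Without replication, the mean service time in this model is $(1+o(1))\max\{\delta,1-\delta\}\ln K$. The lower bound comes from the component with the larger weight, and the upper bound from Chernoff's inequality. So, as $K\to\infty$, FJR improves the stability threshold by the factor

$$\max\Big\{1,\frac{1-\delta}\delta\Big\}.$$

The logarithmic gain of [1] thus becomes a bounded one under any fixed $\delta>0$, and it disappears for $\delta\ge1/2$. By Theorem 8, no other policy can restore it.

### B. Task Sizes vs. Server Slowdowns

In the multiplicative model, no policy can finish before the largest task size. Under a mild condition FJR attains this bound to first order, even if the slowdowns have infinite variance.

**Theorem 9.** *Let $x_{i,l}=z_iy_{i,l}$, where sizes and slowdowns are independent with finite means, and the essential infimum of the slowdowns is $1$. Suppose that $M_K:=\mathbb E[\max_{i\le K}z_i]$ satisfies $\liminf_K M_K/\ln K>0$, as it does for exponential or heavier sizes. Then, as $K\to\infty$,*

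$$M_K\ \le\ T^*\ \le\ \mathbb E[T_{\rm FJR}]\ \le\ (1+o(1))M_K .$$

*Proof.* Only the last inequality needs proof. Fix $\varepsilon>0$ and let $q:=\mathbb P(y>1+\varepsilon)<1$. Choose $n=\mathcal O(\ln K)$ with $Kq^{n-1}\mathbb E[y]\le\varepsilon$. Let $G$ start one replica at time $0$ and $n$ more at the offset $\Delta:=\varepsilon M_K$.

For each task, consider the smallest slowdown of its $n$ deferred replicas. The largest of these $K$ values is independent of the sizes, and its mean is at most

$$1+\varepsilon+K\int_{1+\varepsilon}^\infty\mathbb P(y>s)^n\,ds\le1+2\varepsilon .$$

Hence $D(G)\le(1+3\varepsilon)M_K$. Since $\Delta\to\infty$, we also have $u(G)\le\mathbb E[x]+n\,\mathbb E[(x-\Delta)^+]=o(M_K)$. Apply Theorem 6 with $\gamma\le\mathbb E[y]$, and let $\varepsilon\to0$. ∎

### C. The Value of Knowing the Types

The lower bounds in Theorems 8 and 9 would hold even for a policy which is told the types. In general, bounds of that kind are too weak to prove Theorem 4.

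**Theorem 10.** *For all large $K$ there is a service law with IFR replicas such that $T^*\ge\frac{\ln K}{20\ln\ln K}$, whereas a policy which is told the types achieves $\mathbb E[T]\le4$.*

*Proof.* Put $L:=\ln K$, $B:=L^3$ and $m:=\lfloor L/(6\ln L)\rfloor$, so that $B^m\le\sqrt K$. For $1\le j\le m$, type $j$ has probability $B^{-j}$. Its replicas take one time unit plus an exponential time with mean $B^j/L^2$. The replicas of all other tasks take exactly one time unit.

If the types are known, serve the deterministic tasks first. Then give each task of type $j$ a total of $\lceil B^j/L\rceil$ replicas. This needs at most $4mK/L\le K$ servers, provided that there are at most $2KB^{-j}$ tasks of each type $j$. Each of these tasks then takes one time unit plus an exponential time with mean at most $1/L$, so the job takes at most $3+o(1)$ on average. By Chernoff's inequality, the proviso fails with probability at most $me^{-\sqrt K/3}$. Using no replication in that case adds $o(1)$ to the mean.

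Now let $G$ be any schedule with $D(G)<\infty$ and $u(G)\le m$. Put

$$t_j:=\inf\{t:\mathbb P(\tau>t\mid\theta=j)\le1/2\}.$$

For $t<t_j$ we have $v(t)\ge B^{-j}/2$, so $S(t_j)\le2mB^j$. Since $(a_l(t_j+1)-1)^+\le a_l(t_j)$, the hazard accumulated by a task of type $j+1$ at time $t_j+1$ is at most

$$\frac{L^2}{B^{j+1}}\,S(t_j)\le\frac{2m}L<\ln2 .$$

Thus $t_{j+1}\ge t_j+1$. As $t_1\ge1$, we get $t_m\ge m$, and so $v(t)\ge1/(2\sqrt K)$ for $t<m$. It follows that $D(G)\ge(1-o(1))m$.

Hence $\Psi_1\ge(1-o(1))m$. Theorem 3 completes the proof, because $(1-e^{-1})/12>1/20$. ∎

This is a stochastic counterpart of the adversarial lower bound in [19].

## VI. Conclusions

For blocking fork-join systems with i.i.d. tasks and conditionally i.i.d. replicas, we have shown that the optimal stability threshold is fixed, within a factor of $3.2$, by the tradeoff between resource usage and tail latency of a single task. Replicating the least replicated task on every idle server comes close to this optimum without measuring anything. It loses at most a factor of $4.75$ for IFR replicas, and in general at most a factor proportional to the restart gain. No policy which ignores the service law has a better worst-case order.

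We have not optimized the constant in Theorem 6. Our model also excludes purging costs and slowdowns which persist on a server from one task to the next.
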